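\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\FP}{\mathring{\mathcal{F}}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Sum}{\mathrm{Sum}}
\newcommand{\pl}{\mathrm{pl}}

\title{On the necessity of focal points for cautious and bold fusion in D-S Theory: conditional lower bounds for every family of focal sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Dempster-Shafer Theory (DST), dependent sources are fused with the cautious rule, which acts on their conjunctive decompositions. Chaveroche, Davoine and Cherfaoui showed that it suffices to work on the \textit{focal points}, the intersections of focal sets. Their number $N$ may be exponential in the number $s$ of focal sets. We prove a converse. Fix any family of focal sets containing the frame, preprocess it freely, and ask only for the unnormalized plausibility of one state (the hardest one) after fusion, to a prescribed number of digits. We show that this task simulates the satisfiability of CNF formulas with $(1-\varepsilon)\log_2N-2\log_2s$ variables and clauses of any width. Under a non-uniform form of $\mathrm{FPT}\neq\mathrm{W}[1]$, the fusion of arbitrarily many sources has polynomial circuits on a class of families \textit{if and only if} $N$ is polynomial in $s$ on that class. If circuits cannot beat exhaustive search exponentially on CNF formulas of unbounded width, every family with $N$ large requires size $N^{1-\varepsilon}/s^2$. For two sources, a non-uniform Satisfiability Hypothesis gives the lower bound $2^{(\log_2N)^{1-\varepsilon}}$. The same results hold for the bold rule and dual focal points.
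\end{abstract}

\section{Introduction}

Dempster-Shafer Theory (DST) \cite{shafer} describes uncertain evidence by a mass function on the subsets of a frame $\Omega$. The subsets of nonzero mass are its \textit{focal sets}. Independent sources are merged by the conjunctive rule, the unnormalized form of Dempster's rule. Sources that may share evidence call for the \textit{cautious rule} \cite{denoeux}, which takes the minimum of the weights in their conjunctive decompositions \cite{smets}.

These weights are expensive to obtain. The Fast M\"obius Transform \cite{kennes} computes them with $O(|\Omega|2^{|\Omega|})$ operations, however few focal sets there are. Chaveroche, Davoine and Cherfaoui \cite{cdc} removed this dependence on the frame. They proved that all weights equal $1$ outside the \textit{focal points}, i.e.\ the intersections of focal sets, and developed the approach further in \cite{emt,journal}. For $s$ focal sets and $N$ focal points, the lattice transform of \cite{zeta} then gives the weights with $O(sN)$ operations.

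Yet $N$ lies anywhere between $s+1$ and $2^s$, and a decision rarely needs all the weights. Often only the plausibilities of single states are wanted. For the conjunctive rule, these are just products of the plausibilities of the sources. Does the cautious rule have such a shortcut? A hard example would not settle the question, since applications choose their focal sets: intervals, boxes, subspaces, and so on. What has to be decided is whether \textit{any} kind of family has many focal points and still allows fast fusion.

Here, we answer negatively, under explicit complexity hypotheses. We fix an arbitrary family, shared by all sources, and let a Boolean circuit depend on it in any way. The circuit receives the masses and returns one unnormalized plausibility to a prescribed precision. Our results are as follows.
\begin{enumerate}
\item \textit{Dichotomy} (Theorem \ref{dichotomy}). Assume that no fixed polynomial bounds the circuit complexity of detecting cliques of every fixed size (H1). Then the fusion of arbitrarily many sources is polynomial on a class of families exactly when $N\le s^{O(1)}$ on that class.
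\item \textit{Exponent of $N$} (Theorem \ref{tight}, Corollary \ref{tightcor}). Every family simulates CNF satisfiability with $(1-\varepsilon)\log_2N-2\log_2s$ variables. If exhaustive search is essentially optimal for clauses of unbounded width (H2), the cost is therefore at least $N^{1-\varepsilon}/s^2$. Polylogarithmically many sources and digits, in terms of $N$, are enough for this.
\item \textit{Two sources} (Theorem \ref{two}, Corollary \ref{twocor}). Every family simulates Subset Sum with $(\log_2N)^{1-o(1)}$ items using two sources only. Under a non-uniform Satisfiability Hypothesis (H3), the cost is at least $2^{(\log_2N)^{1-\varepsilon}}$.
\end{enumerate}
All the reductions are unconditional. The hypotheses, stated in Section \ref{cost}, only serve to turn them into lower bounds.

The classical hardness result in DST is the \#P-completeness of Dempster's rule \cite{orponen}, where the reduction chooses the focal sets. We know of no earlier lower bound for the cautious rule that applies to every family. The closest results concern treewidth, whose necessity was established, also conditionally, for constraint satisfaction \cite{grohe,marx} and for graphical models \cite{csh}. We borrow the non-uniform formulation of \cite{csh}, and show that focal points play for the cautious rule the part that treewidth plays there. Encoding a hard problem in an arbitrary large set system is an idea also used in mechanism design \cite{pss}. Our two-source reduction is akin to the hardness of the total variation distance between product distributions \cite{tv}.

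Section \ref{prelim} sets up the problem. Section \ref{main} proves the results for the cautious rule, and Section \ref{dual} carries them over to the bold rule. Section \ref{conclusion} discusses their limits.

\section{Preliminary definitions}\label{prelim}

We write $\log$ for the logarithm in base $2$, and $[s]=\{1,\dots,s\}$.

\subsection{Representations for a cautious fusion}

\begin{definition}[\textit{Family, source, focal point}]
A \textit{family} is a collection $\F=\{\Omega,F_1,\dots,F_s\}$, where $s\ge2$ and the $F_i$ are distinct proper subsets of a finite set $\Omega$. A \textit{source} on $\F$ is a mass function $m$ whose focal sets are exactly the members of $\F$. For $I\subseteq[s]$, put $F_I=\bigcap_{i\in I}F_i$, with $F_\emptyset=\Omega$. The sets $F_I$ are the \textit{focal points}. They form the set $\FP$, and $N=|\FP|$.
\end{definition}

\begin{definition}[\textit{Conjunctive weights}]
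The commonality function of a source is $q(C)=\sum_{F\supseteq C}m(F)$, and the plausibility of a state $\omega$ is $\pl(\omega)=q(\{\omega\})$. The \textit{weights} are the unique positive numbers $w(A)$, $A\subsetneq\Omega$, such that $q(C)=\prod_{A\not\supseteq C}w(A)$ for all $C$.
\end{definition}

By \cite{cdc}, $w(A)=1$ whenever $A\notin\FP$. Put $\lambda(A)=-\ln w(A)$ and $z_i=m(F_i)/m(\Omega)$. Dividing $q(C)$ by $q(\Omega)$ gives
\begin{equation}\label{mobius}
\ln\Big(1+\sum_{F_i\supseteq C}z_i\Big)=\sum_{A\supseteq C}\lambda(A)\qquad(C\subseteq\Omega).
\end{equation}
Here and below, sums over $A$ range over $\FP\setminus\{\Omega\}$. The system \eqref{mobius} is triangular, so it determines $\lambda$.

\begin{definition}[\textit{Cautious rule} \cite{denoeux}]
The (unnormalized) cautious combination of $m_1,\dots,m_J$ is the mass function with weights $\min_jw_j(A)$. It gives to a state $\omega$ the plausibility $\exp(-\Phi_\omega)$, where
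\[
\Phi_\omega(m_1,\dots,m_J)=\sum_{A\not\ni\omega}\ \max_j\lambda_j(A).
\]
Keeping only $\lambda_1$ in the maximum shows that $\Phi_\omega\ge-\ln\pl_1(\omega)\ge0$.
\end{definition}

\subsection{Cost of a fusion}\label{cost}

Circuits are Boolean, with fan-in two. Their size counts both gates and inputs.

\begin{definition}[\textit{Fusion cost}]
An $\ell$-bit source is given by $s+1$ positive integers of at most $\ell$ bits, proportional to its masses. The \textit{fusion cost} $T(\F;J,\ell)$ is the least $T$ such that, for every $\omega\in\Omega$, some circuit of size at most $T$ maps any $J$ such sources on $\F$ to a number within $2^{-\ell}$ of $\exp(-\Phi_\omega)$.
\end{definition}

The circuit may depend arbitrarily on $\F$ and $\omega$, so listing the focal points or analysing their structure is free. We have $T\ge s$. The cost is nondecreasing in $\ell$, and also in $J$, since repeating a source changes nothing. We refer to one use of such a circuit as a \textit{call}.

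The following bound restates known algorithms in this model.

\begin{property}[\textit{Sufficiency of focal points} \cite{cdc,zeta}]\label{upper}
$T(\F;J,\ell)\le N\,(sJ\ell)^{O(1)}$.
\end{property}
\begin{proof}
On a lattice with $N$ elements, of which at most $s$ are nonzero and join-irreducible, the M\"obius transform takes $O(sN)$ additions and subtractions \cite{zeta}. This applies to $(\FP,\supseteq)$ and inverts \eqref{mobius}. Chains have at most $s+1$ elements, so the M\"obius function is at most $N^s\le2^{s^2}$ in absolute value. It is thus enough to compute the $N$ logarithms of each source with $\ell+O(s^2)$ binary places. We run the transform on the scaled integers, modulo a power of two large enough to hold its results. It remains to take maxima, add them and compute one exponential.
\end{proof}

Let $\Sat(n,t,W)$ be the least size of a circuit deciding the satisfiability of CNF formulas with $n$ variables and at most $t$ clauses of at most $W$ literals. Put $\Sat(n,t)=\Sat(n,t,n)$. Let $\Sum(n)$ be the least size of a circuit for Subset Sum with $n$ items, where the items and the target are nonnegative $n$-bit integers. Each of the following hypotheses is used for one result.
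\begin{itemize}
\item[(H1)] For every $a$ there is $\kappa$ such that, for all large $V$, detecting a $\kappa$-clique in graphs with $V$ vertices requires circuits of size greater than $V^a$.
\item[(H2)] For every $\varepsilon>0$ there is an integer $a$ such that $\Sat(n,n^a)\ge2^{(1-\varepsilon)n}$ for all large $n$.
\item[(H3)] For every $\varepsilon>0$ and all large $n$, the satisfiability of CNF formulas of bit length $n$ requires circuits of size at least $2^{n^{1-\varepsilon}}$.
\end{itemize}

\begin{remark}
(H1) and (H3) are versions of $\mathrm{FPT}\ne\mathrm{W}[1]$ and of the Satisfiability Hypothesis \cite{sh}. They are stronger than the usual statements in that they concern circuits and all large sizes. This form lets us treat arbitrary classes, including undecidable or very sparse ones.

We do not assume the Exponential Time Hypothesis, for which refutations were announced in 2026 (see \cite{mit,after}). Both $\mathrm{FPT}\ne\mathrm{W}[1]$ and the Satisfiability Hypothesis have been used in its place \cite{molter,mit}. The announced algorithms run in time $2^{o(n)}$ for each fixed clause width, whereas (H2) allows any width. To our knowledge they contradict none of the three hypotheses, but (H2) is the most exposed.
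\end{remark}

\section{Necessity of focal points for the cautious rule}\label{main}

The proofs have three steps. We first show that, for nearly vacuous sources, the weight of a focal point is governed by its shortest descriptions as an intersection. We then show that, in any family, these descriptions can be made to spell many binary words. Finally, we design sources that test a formula or an equation on all those words at once.

\subsection{Bases of a focal point}

\begin{definition}[\textit{Rank and basis}]
The \textit{rank} of a focal point $A$ is $\rho(A)=\min\{|I|:F_I=A\}$. A set $I$ attaining this minimum is a \textit{basis} of $A$. With $x^I=\prod_{i\in I}x_i$, we put
\[
P_A(x)=\sum_{I\text{ basis of }A}x^I .
\]
\end{definition}

\begin{property}[\textit{Distribution of ranks}]\label{ranks}
Let $r\ge1$ and $X\ge2$ be integers.
\begin{itemize}
\item[(a)] All ranks are at most $\log N$.
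\item[(b)] If $N>X^{rX}$, then at least $X^r$ focal points have a rank in $[r]$.
\item[(c)] Among the focal points with a rank in $[r]$, a fraction at least $1/(s+1)$ have odd rank.
\end{itemize}
\end{property}
\begin{proof}
A subset $I'$ of a basis $I$ is a basis of $F_{I'}$, since a shorter description of $F_{I'}$ would shorten $I$. Distinct subsets of $I$ have distinct intersections, since otherwise an index could be deleted from $I$. This gives (a).

If some basis has at least $rX$ elements, its subsets of size $r$ give at least $\binom{rX}{r}\ge X^r$ points of rank $r$. Otherwise every focal point is the intersection of $X$ points of rank at most $r$. There are then at least $N^{1/X}>X^r$ such points, one of which is $\Omega$. This gives (b).

For (c), a point of even rank $j\ge2$ is the intersection of a point of rank $j-1$ with one of the $s$ sets $F_i$.
\end{proof}

\begin{example}[\textit{Thresholds and hyperplanes}]\label{examples}
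On $\Omega=\{0,\dots,d\}^K$, take the focal sets $\{\omega:\omega_i\ge j\}$ for $i\in[K]$ and $j\in[d]$. Then $s=Kd$ and $N=(d+1)^K$, while ranks are at most $K$. On $\Omega=\mathbb F_2^d$, take all linear hyperplanes. Then $s=2^d-1$ and $N=2^{\Theta(d^2)}$, while ranks are at most $d$.

In the second family, and in the first when $K\le\log s$, the subsets of any one basis give at most $s+1$ focal points. So we cannot obtain our results by finding a large powerset inside $\FP$. The second family also shows that one focal point may have a great many bases.
\end{example}

\begin{lemma}[\textit{Nearly vacuous sources}]\label{weak}
Let $k,J,Z$ be positive integers, and let $\theta$ be the largest power of $1/2$ with $\theta\le1/(100J(sZ)^{k+1})$. For $x\in[Z]^s$, let $m^x$ be the source with $z=\theta x$, and write $\lambda^x$ for its function $\lambda$.
\begin{itemize}
\item[(a)] If $\rho(A)=r\in[k]$ and $P_A(x)>P_A(x')$, then $(-1)^{r-1}\big(\lambda^x(A)-\lambda^{x'}(A)\big)\ge\theta^k/2$.
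\item[(b)] $\sum_{\rho(A)>k}|\lambda^x(A)|\le\theta^k/(100J)$.
\item[(c)] For at most $J$ such sources, $\Phi_\omega$ is obtained within $\theta^k/100$ from one call with $\ell=O(k^2\log(sZJ))$ and $\ell^{O(1)}$ further gates.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\tau=sZ\theta$, so that $\sum_iz_i\le\tau\le1/2$. We have
\begin{equation}\label{series}
\lambda^x(A)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\sum_{\substack{(i_1,\dots,i_j)\in[s]^j\\F_{i_1}\cap\dots\cap F_{i_j}=A}}z_{i_1}\cdots z_{i_j}.
\end{equation}
Indeed, summing the right-hand side over $A\supseteq C$ gives the power series of the logarithm in \eqref{mobius}.

For $r\in[k]$, the absolute values of all terms with $j>r$, over all $A$, add up to at most
\[
\sum_{j>r}\tau^j/j\le\tau^{r+1}\le\theta^r/(100J).
\]
There is no term with $j<\rho(A)$, so the case $r=k$ proves (b). The sequences of length $r=\rho(A)$ are the orderings of the bases of $A$. They contribute $(-1)^{r-1}(r-1)!\,\theta^rP_A(x)$. As $P_A$ takes integer values, (a) follows.

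Finally, $0\le\Phi_\omega\le2J\tau\le1$. The plausibility thus lies in $[1/e,1]$, and taking its logarithm multiplies a small error by at most a constant. The masses are proportional to the integers $1/\theta,x_1,\dots,x_s$. So $\ell=O(k\log(1/\theta))$ suffices, which proves (c).
\end{proof}

\subsection{Encoding binary words by focal points}

\begin{definition}[\textit{Encoding}]
An \textit{encoding} of rank $k\geq1$, dimension $n$ and arity $L$ consists of:
\begin{itemize}
\item a state $\omega$ and integer \textit{scores} $u_1,\dots,u_s$ with $0\le u_i\le2k\ln(4s)$;
\item a partition of $[s]$ into \textit{parts} $U_1,\dots,U_p$, which may be empty;
\item sets $Y_1,\dots,Y_n\subseteq[s]$, each contained in a union of $L$ parts.
\end{itemize}
The score of $I$ is $u(I)=\sum_{i\in I}u_i$. A \textit{top basis} of $A$ is a basis of maximal score. A set $I$ is \textit{good} if $|I|=k$, it is the only top basis of $F_I$, it meets each part at most once, and $\omega\notin F_I$. The \textit{word} of $I$ is
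\[
h(I)=\big(|I\cap Y_j|\bmod2\big)_{j\in[n]}\in\{0,1\}^n.
\]
The \textit{density} of the encoding is the fraction of $\{0,1\}^n$ made of words of good sets.
\end{definition}

\begin{remark}
If the density is $\delta>0$, then $\lceil n/\delta\rceil$ translates of this set of words cover $\mathbb F_2^n$. Indeed, that many random translates miss a given word with probability at most $e^{-n}<2^{-n}$. We call the translation vectors the \textit{shifts} of the encoding.
\end{remark}

We need two counting lemmas. The first is a variant of the isolation lemma \cite{mvv} with a small range of scores, proved by the injection of \cite{tashma}.

\begin{lemma}[\textit{Isolation}]\label{isolation}
Given $M$ focal points of rank $k\ge1$, there are integer scores in $[0,2k\ln(4s)]$ for which at least $M/4$ of them have only one top basis.
\end{lemma}
\begin{proof}
Draw the $u_i$ independently with $\Pr(u_i=j)=(1-\pi)\pi^j$ for $j\ge0$, where $\pi=1-1/(2k)$. Fix a point $A$ of rank $k$. For each $u$, choose a top basis $I$ of $A$ and add $1$ to the scores of its elements. All bases of $A$ have size $k$, so $I$ becomes the only top basis. This map is therefore injective, and it multiplies probabilities by $\pi^k\ge1/2$. Hence $A$ has only one top basis with probability at least $1/2$.

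Some score exceeds $2k\ln(4s)$ with probability at most $s\pi^{2k\ln(4s)}\le1/4$. So, with probability at least $1/4$, all scores are in range and $A$ has only one top basis. Averaging over $A$ concludes.
\end{proof}

Let $\mathcal C\subseteq\Sigma_1\times\dots\times\Sigma_G$ be finite, and let $d=(d_1,\dots,d_G)$ consist of positive integers. We define recursively what it means for $\mathcal C$ to \textit{contain a $d$-tree}. For $G=0$, it means that $\mathcal C\ne\emptyset$. Otherwise it means that, for at least $d_1$ symbols $c$, the set $\mathcal C_c=\{c':(c,c')\in\mathcal C\}$ contains a $(d_2,\dots,d_G)$-tree. The count in the next proof is the one behind lexicographic standard monomials \cite{lex}.

\begin{lemma}[\textit{Regular subtree}]\label{tree}
If $\mathcal C\neq\emptyset$ and $0<\eta<1$, then $\mathcal C$ contains a $d$-tree with
\[
\log\prod_gd_g\ge(1-\eta)\log|\mathcal C|-G\log(2/\eta).
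\]
\end{lemma}
\begin{proof}
Let $D(\mathcal C)$ be the set of $d$ such that $\mathcal C$ contains a $d$-tree. For a fixed $d'$, the number of $d_1$ with $(d_1,d')\in D(\mathcal C)$ equals the number of $c$ with $d'\in D(\mathcal C_c)$. So $|D(\mathcal C)|=\sum_c|D(\mathcal C_c)|$, and $|D(\mathcal C)|=|\mathcal C|$ by induction. If $\Pi$ is the largest product $\prod_gd_g$ over $D(\mathcal C)$, then
\[
|\mathcal C|\le\sum_{d_1,\dots,d_G\ge1}\Big(\frac{\Pi}{d_1\cdots d_G}\Big)^{1+\eta}\le\Pi^{1+\eta}(2/\eta)^G .
\]
Take logarithms and use $1-\eta\le1/(1+\eta)\le1$.
\end{proof}

\begin{theorem}[\textit{Encoding theorem}]\label{encoding}
Suppose that $M\geq1$ focal points have rank $k\ge1$. Let $G,L$ be positive integers with $GL\ge k$, let $0<\eta<1$ and $a\ge2$, and put $M'=Me^{-k^2/(GL)}/(4s)$. For every integer $n$ with
\[
1\le n\le(1-\eta)\log M'-G\log(4a/\eta),
\]
there is an encoding of rank $k$, dimension $n$ and arity $L$, with $GL$ parts and density at least $(1-1/a)^G$. When $L=1$ and $G=k$, the density can be made at least $(1-e^{-a})^k$.
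\end{theorem}
\begin{proof}
Lemma \ref{isolation} gives scores and at least $M/4$ unique top bases of size $k$. Some index $i$ belongs to at least $M/(4s)$ of them. Keep these, and choose $\omega\notin F_i$.

Send each index to one of $p=GL$ parts, uniformly and independently. By Bernoulli's inequality, a set of size $k$ meets each part at most once with probability
\[
\prod_{j=0}^{k-1}(1-j/p)\ge\prod_{j=0}^{k-1}(1-j/k)^{k/p}=(k!/k^k)^{k/p}\ge e^{-k^2/p}.
\]
Fix a partition with at least $M'$ good sets. Gather the parts into $G$ groups of $L$, with unions $U^{(1)},\dots,U^{(G)}$. Identify each good set $I$ with the sequence $(I\cap U^{(1)},\dots,I\cap U^{(G)})$, and apply Lemma \ref{tree} to these sequences. We have
\[
\sum_g\max\big(0,\lfloor\log(d_g/a)\rfloor\big)\ge\log\prod_gd_g-G\log(2a)\ge n .
\]
So we can write $n=\sum_gn_g$ with nonnegative integers such that, for each $g$, either $n_g=0$ or $2^{n_g}\le d_g/a$.

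Choose independent, uniformly random affine maps $h_g:\mathbb F_2^{U^{(g)}}\to\mathbb F_2^{n_g}$. Fix a word $(\sigma_1,\dots,\sigma_G)$ with $\sigma_g\in\mathbb F_2^{n_g}$. Descend the tree, choosing at level $g$ a child whose image under $h_g$ is $\sigma_g$. The node reached before level $g$ depends only on $h_1,\dots,h_{g-1}$. Its $d_g$ children are distinct subsets of $U^{(g)}$, so their images are uniform and pairwise independent. The step cannot fail if $n_g=0$. Otherwise, by Chebyshev's inequality, it fails with probability at most $2^{n_g}/d_g\le1/a$. When $L=1$ and $G=k$, the children are singletons. Their images are then independent, and the step fails with probability at most $(1-2^{-n_g})^{d_g}\le e^{-a}$.

Each word is therefore reached with at least the stated probability, and some choice of the $h_g$ reaches at least that fraction of all words. Removing the constant terms of the $h_g$ only translates the set of words reached. Each coordinate then has the form $|I\cap Y|\bmod2$, with $Y$ inside one group.
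\end{proof}

\subsection{Fusion of many sources}

A \textit{linear form} is a function $f(I)=\sum_{i\in I}f(\{i\})$ with integer coefficients $f(\{i\})$. We now turn each clause of a formula into a linear form, and each form into a source. One further source serves as a probe: it can change the fused result noticeably only if the formula is satisfiable.

\begin{theorem}[\textit{Simulation of a formula}]\label{simulation}
Suppose that $\F$ has an encoding of odd rank $k$, dimension $n$ and arity $L$, with $p$ parts and density $\delta>0$. Then, for all $t,W\ge1$,
\[
\Sat(n,t,W)\le\delta^{-1}(J\ell)^{O(1)}\,T(\F;J,\ell),
\]
where $J=2^{(L-1)W}t+p+2$ and $\ell=(Ln\log(NJ))^{O(1)}$. The implied constants are absolute.
\end{theorem}
\begin{proof}
We build a test that accepts a formula $\varphi$ if $h(I)$ satisfies it for some good $I$, and rejects $\varphi$ if it is unsatisfiable. Running the test on $\varphi(\,\cdot\oplus\sigma)$ for each of the $\lceil n/\delta\rceil$ shifts $\sigma$ then decides satisfiability.

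\textit{Linear forms.} For each $j$ and each of the $L$ parts $U$ covering $Y_j$, introduce a variable $\xi(I)=|I\cap Y_j\cap U|$. When $I$ meets each part at most once, these variables are Boolean, and the $j$-th letter of $h(I)$ is the parity of $L$ of them. Substitute these parities in $\varphi$, and replace each clause by the clauses that exclude its falsifying assignments. We obtain a CNF formula $\Psi$ with at most $2^{(L-1)W}t$ clauses, each of at most $Ln$ literals.

Give the literals $\xi$ and $\neg\xi$ the values $k\xi(I)$ and $|I|-k\xi(I)$ respectively. Consider the following forms $f_j$, of which there are at most $J-1$:
\begin{itemize}
\item the zero form $f_1$;
\item for each part $U$, the form $k|I\cap U|-|I|$;
\item for each clause of $\Psi$, the form $|I|$ minus the sum of the values of its literals.
\end{itemize}
Let $1\le|I|\le k$. The forms of the second kind are all nonpositive at $I$ exactly when $|I|=k$ and $I$ meets each part at most once. In that case, the forms of the third kind are all nonpositive exactly when $h(I)$ satisfies $\varphi$. Put $g_j(I)=2kf_j(I)-|I|$. Then $g_j(I)\le-1$ if $f_j(I)\le0$, and $g_j(I)\ge1$ otherwise. The coefficients of $g_j$ are at most $E=2k(1+kLn)+1$ in absolute value.

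\textit{Sources.} Put $R=2s^k$ and $g_0=0$. Define vectors $x_j$ of positive integers by
\[
x_{j,i}=R^{\,E+2kEu_i+g_j(\{i\})}\qquad(i\in[s],\ j\ge0).
\]
Let $Z$ be a bound on these entries that does not depend on $\varphi$. We can take $\log Z=(Ln\log N)^{O(1)}$. Let $m_j=m^{x_j}$ be the sources of Lemma \ref{weak}. Two calls give, within $\theta^k/50$, the number
\[
\Delta=\Phi_\omega(m_0,m_1,m_2,\dots)-\Phi_\omega(m_1,m_2,\dots)=\sum_{A\not\ni\omega}\max\Big(0,\ \lambda_0(A)-\max_{j\ge1}\lambda_j(A)\Big).
\]
In both cases below, we use the fact that a point of rank at most $k$ has at most $s^k$ bases.

\textit{Unsatisfiable case.} Let $A$ have rank $r\in[k]$. If $r$ is odd, take a top basis $I$ of $A$. Some $j\geq1$ has $g_j(I)\ge1$, so
\[
P_A(x_j)\ge R\,x_0^I>s^kx_0^I\ge P_A(x_0).
\]
If $r$ is even, then $P_A(x_1)=R^{-r}P_A(x_0)<P_A(x_0)$. In both cases, Lemma \ref{weak}(a) gives some $j\ge1$ with $\lambda_j(A)>\lambda_0(A)$. So only ranks above $k$ contribute to $\Delta$, and $\Delta\le\theta^k/100$ by Lemma \ref{weak}(b).

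\textit{Satisfied case.} Suppose that $I$ is good and that $h(I)$ satisfies $\varphi$. Let $A=F_I$ and $j\ge1$. Since $g_j(I)\le-1$, we have $x_j^I\le x_0^I/R$. Every other basis $I'$ of $A$ has a smaller score, so $x_j^{I'}\le R^{-2kE+kE}x_0^I\le x_0^I/R$. Hence
\[
P_A(x_j)\le s^kx_0^I/R<x_0^I\le P_A(x_0).
\]
As $k$ is odd and $\omega\notin A$, Lemma \ref{weak}(a) gives $\Delta\ge\theta^k/2$.

The test compares the estimate of $\Delta$ with $\theta^k/4$. The encoding and its shifts are wired into the circuit. Besides the calls, each test uses $s(J\ell)^{O(1)}$ gates, and $s\le T(\F;J,\ell)$.
\end{proof}

We call a class of families \textit{tractable} if there is a constant $c$ such that $T(\F;J,\ell)\le(sJ\ell)^c$ for all its members $\F$ and all $J,\ell$.

\begin{theorem}[\textit{Focal point dichotomy}]\label{dichotomy}
Assume \textup{(H1)}. A class of families is tractable if and only if there is a constant $c$ such that $N\le s^c$ for all its members.
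\end{theorem}
\begin{proof}
The condition is sufficient by Property \ref{upper}. Suppose that a tractable class does not satisfy it. Fix $\kappa\ge2$ and put $X=2^{2\kappa+16}$. Since $N\le2^s$, the class has members with $s$ arbitrarily large and $N>s^{2X\log X}$. Take one, and put $r=\lceil\log s\rceil$ and $V=2^r$. Then $s\le V\le s^2$, so $N>X^{rX}$.

By Property \ref{ranks}(b) and (c), there is an odd $k\le r$ such that $M\ge X^r/(r(s+1))$ focal points have rank $k$. Apply Theorem \ref{encoding} with $L=1$, $G=k$, $\eta=1/2$ and $a=2$. We have
\[
M'\ge\frac{X^r}{4rs(s+1)e^r}\ge X^r2^{-8r},\qquad\text{hence}\qquad\tfrac12\log M'-4k\ge\kappa r .
\]
We obtain an encoding of dimension $n=\kappa r$ and arity $1$, with at most $r$ parts and density at least $2^{-k}\geq1/V$.

Consider a graph with $V$ vertices. Describe a sequence of $\kappa$ vertices by $\kappa r$ bits. For each pair of positions and each pair of equal or nonadjacent vertices, write the clause forbidding these vertices at these positions. The resulting formula has at most $\kappa^2V^2$ clauses, and it is satisfiable exactly when the graph has a $\kappa$-clique.

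Now apply Theorem \ref{simulation}. For $V$ large in terms of $\kappa$, we have $J\le V^3$. Since $\log N\le s\le V$, we also have $\ell\le V^{O(1)}$ with an absolute exponent. Tractability then gives a circuit of size $V^{a_0}$ for $\kappa$-clique, where $a_0$ depends on the class but not on $\kappa$. This holds for every $\kappa$ and infinitely many $V$, which contradicts (H1).
\end{proof}

Under (H1), the hyperplane families of Example \ref{examples} thus form an intractable class. So does any class of threshold families in which $K$ is unbounded, however slowly it grows. We now use a larger arity to determine the exponent of $N$.

\begin{theorem}[\textit{Almost lossless simulation}]\label{tight}
For every $\varepsilon\in(0,1)$ there is an integer $c$ with the following property. Let $\F$ be any family with $N\ge c$, let $t\ge1$, and let $1\le n\le(1-\varepsilon)\log N-2\log s$. Then
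\[
\Sat(n,t)\le N^\varepsilon\,Q\,T(\F;Q,Q),\qquad\text{where }Q=\lceil t\log N\rceil^c.
\]
\end{theorem}
\begin{proof}
Put $\Lambda=\log N$. By Property \ref{ranks}(a) and (c), there is an odd $k\le\Lambda$ such that $M\ge N/(4s\Lambda)$ focal points have rank $k$. Take
\[
a=2,\qquad\eta=\frac\varepsilon4,\qquad\gamma=\frac{\varepsilon}{4\log(32/\varepsilon)},\qquad G=\lfloor\gamma\Lambda\rfloor,\qquad L=\Big\lceil\frac{16}{\gamma\varepsilon}\Big\rceil .
\]
For large $N$ we have $GL\ge8\Lambda/\varepsilon\ge k$. So $e^{-k^2/(GL)}\ge N^{-\varepsilon/4}$, and $N\ge M'\ge N^{1-\varepsilon/2}/s^2$. It follows that
\[
(1-\eta)\log M'-G\log(4a/\eta)\ge\log M'-\frac{\varepsilon\Lambda}4-\frac{\varepsilon\Lambda}4\ge n .
\]
Theorem \ref{encoding} gives an encoding of dimension $n$ and arity $L$, with at most $L\Lambda$ parts and density at least $2^{-G}\ge N^{-\varepsilon/2}$.

Next we shorten the clauses by Schuler's method \cite{schuler}. Put $W=\lceil(2/\varepsilon)\log(t+1)\rceil$. While some clause has more than $W$ literals, branch: either keep only its first $W$ literals, or set these literals to false. The formula is satisfiable exactly when one of the resulting formulas is. A branch has at most $t$ steps of the first kind and at most $j=\lfloor n/W\rfloor$ of the second. So the number of resulting formulas is at most
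\[
\binom{t+j}{j}\le(t+1)^{n/W}\le N^{\varepsilon/2}.
\]
Each has width at most $W$ and is computed from its branch by a circuit of size $(nt)^{O(1)}$. Apply Theorem \ref{simulation} to each of them. Since $L$ depends only on $\varepsilon$, both $J$ and $\ell$ are at most $(t\Lambda)^{O_\varepsilon(1)}$.
\end{proof}

\begin{corollary}[\textit{Optimal exponent}]\label{tightcor}
Assume \textup{(H2)}. For every $\varepsilon\in(0,1)$ there is an integer $c$ such that every family with $N\ge c$ satisfies, for $Q=\lceil\log N\rceil^c$,
\[
N^{1-\varepsilon}/s^2\ \le\ T(\F;Q,Q)\ \le\ N\,(sQ)^{O(1)}.
\]
\end{corollary}
\begin{proof}
The upper bound is Property \ref{upper}. The lower bound is trivial unless $s^2<N^{1-\varepsilon}$. In that case $n=\lfloor(1-\varepsilon/4)\log N-2\log s\rfloor$ tends to infinity with $N$. Apply (H2) and Theorem \ref{tight}, both with $\varepsilon/4$ and with $t=n^a$. For a suitable $c$ we get
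\[
T(\F;Q,Q)\ge\frac{2^{(1-\varepsilon/4)n}}{N^{\varepsilon/4}Q}\ge\frac{N^{1-3\varepsilon/4}}{2s^2Q},
\]
which is at least $N^{1-\varepsilon}/s^2$ for large $N$. Increasing $c$ preserves the lower bound.
\end{proof}

\subsection{Fusion of two sources}

With two sources, we can no longer spend one source per clause. We test a single equation instead, by asking whether one weight lies between two others. The difficulty is that the equation might hold on average over the bases of a focal point without holding for any of them. Generic masses rule this out.

\begin{theorem}[\textit{Simulation of Subset Sum}]\label{two}
There is an absolute integer $c$ such that, for every $n\ge2$ and every family with $\log N\ge cn(\log n)^3$,
\[
\Sum(n)\le Q\,T(\F;2,Q),\qquad\text{where }Q=\lceil\log N\rceil^c.
\]
\end{theorem}
\begin{proof}
If $s\ge2^n$, exhaustive search proves the claim, since $T\ge s$. Assume $s<2^n$.

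\textit{Encoding.} Put $a=2+\ln n$ and $X=\lceil2^{14}a^2\rceil$. If $c$ is large, then $N>X^{nX}$. By Property \ref{ranks}(b), some rank $k\in[n]$ has at least $X^n/n$ focal points. Apply Theorem \ref{encoding} with $L=1$, $G=k$ and $\eta=1/2$. We have $M'\ge X^n2^{-6n}$, hence $\frac12\log M'-k\log(8a)\ge n$. We obtain an encoding of dimension $n$ and arity $1$, with $k$ parts and density at least $1-ke^{-a}\ge1/2$. It has at most $2n$ shifts.

\textit{One linear form.} Fix items $\alpha_1,\dots,\alpha_n$, a target $\alpha_0$ and a shift $\sigma$. Let $\psi_j(I)$ be $k|I\cap Y_j|$ if $\sigma_j=0$, and $|I|-k|I\cap Y_j|$ otherwise. With $K=k^2+1$, put
\[
f(I)=\sum_{g=1}^kK^{g-1}\big(k|I\cap U_g|-|I|\big)+K^k\Big(\sum_{j=1}^n\alpha_j\psi_j(I)-\alpha_0|I|\Big).
\]
Let $1\le|I|\le k$. Each of the first $k$ brackets is smaller than $K$ in absolute value. Reducing repeatedly modulo $K$ shows that $f(I)=0$ exactly when all $k+1$ brackets vanish. This means that $I$ has exactly one element in each part and that $h(I)\oplus\sigma$ solves the instance. The coefficients of $f$ are bounded in absolute value by an integer $E=2^{O(n\log n)}$. Over all instances and shifts, there are at most $2^{n(n+2)}$ forms $f$.

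\textit{Generic masses.} For each such $f$ and each $A$ with a rank in $[k]$, consider the polynomial
\begin{equation}\label{generic}
\sum_{I\text{ top basis of }A}f(I)\,y^I .
\end{equation}
Put $B=2kN2^{n(n+2)}$. A nonzero polynomial of degree at most $k$ vanishes on at most a fraction $k/B$ of $[B]^s$, by the Schwartz-Zippel lemma. So we can fix $y\in[B]^s$ at which none of the nonzero polynomials \eqref{generic} vanishes. Define
\[
S=(sB)^k,\qquad H=8kS,\qquad R=4kEHS,\qquad\beta_i=R^{u_i}y_i .
\]
Let $A$ have rank $r\in[k]$, and let $u^*$ be the score of its top bases. Put $P=P_A(\beta)$ and $f_A=\sum_{I\text{ basis of }A}f(I)\beta^I$. Then $R^{u^*}\le P\le SR^{u^*}$. The top bases contribute to $f_A$ the integer \eqref{generic} multiplied by $R^{u^*}$. The other bases contribute at most $kESR^{u^*-1}=R^{u^*}/(4H)$ in absolute value. Consequently:
\begin{itemize}
\item[(i)] if $f$ is nonzero on some top basis of $A$, then $H|f_A|\ge HR^{u^*}/2\ge4kP$;
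\item[(ii)] if $f$ vanishes on all top bases of $A$, then $H|f_A|\le P/4$.
\end{itemize}

\textit{Sources.} Put $D=2^{k+2}(HE)^2$ and define the positive integers
\[
x_i^\pm=\beta_i\big(D\pm Hf(\{i\})\big),\qquad x_i^0=\beta_i(D+1).
\]
If $|I|=r\le k$ and all $|c_i|\le HE$, then $\prod_{i\in I}(D+c_i)$ differs from $D^r+D^{r-1}\sum_{i\in I}c_i$ by at most $2^kD^{r-2}(HE)^2=D^{r-1}/4$. Summing over the bases of $A$ gives
\[
P_A(x^\pm)=D^rP+D^{r-1}(\pm Hf_A+\zeta^\pm P),\qquad P_A(x^0)=D^rP+D^{r-1}(r+\zeta^0)P,
\]
where $|\zeta^+|,|\zeta^-|,|\zeta^0|\le1/4$. In case (i), $P_A(x^0)$ lies strictly between $P_A(x^-)$ and $P_A(x^+)$. In case (ii), it exceeds both.

Let $m^+,m^-,m^0$ be the corresponding sources of Lemma \ref{weak}, with $J=3$. Four calls, each on two sources, give within $\theta^k/25$ the number
\[
\Delta=\Phi_\omega(m^+,m^0)+\Phi_\omega(m^0,m^-)-\Phi_\omega(m^+,m^-)-\Phi_\omega(m^0,m^0).
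\]
The contribution of a point $A\not\ni\omega$ to $\Delta$ is the distance from $\lambda^0(A)$ to the interval with endpoints $\lambda^-(A)$ and $\lambda^+(A)$.

If the instance has no solution, every point with a rank in $[k]$ is in case (i). It contributes $0$ by Lemma \ref{weak}(a), so $\Delta\le\theta^k/100$ by Lemma \ref{weak}(b). If the instance has a solution, then for some shift there is a good $I$ with $f(I)=0$. The point $F_I$ is in case (ii), so $\Delta\ge\theta^k/2$. Comparing the estimate of $\Delta$ with $\theta^k/4$ for every shift therefore decides the instance.

All the integers above have $(\log N)^{O(1)}$ bits. Wiring in the encoding and $y$, we use at most $8n$ calls and $s(\log N)^{O(1)}$ other gates.
\end{proof}

\begin{corollary}[\textit{Lower bound for two sources}]\label{twocor}
Assume \textup{(H3)}, and let $c$ be as in Theorem \ref{two}. For every $\varepsilon\in(0,1)$, every family with $N$ large enough satisfies
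\[
T\big(\F;2,\lceil\log N\rceil^c\big)\ge2^{(\log N)^{1-\varepsilon}}.
\]
\end{corollary}
\begin{proof}
The textbook reductions through 3-SAT turn a formula of bit length $j$ into a Subset Sum instance with $O(j)$ items of $O(j)$ bits. So (H3) gives $\Sum(n)\ge2^{n^{1-\varepsilon/2}}$ for large $n$. Apply Theorem \ref{two} with $n=\lfloor\log N/(c(\log\log N)^3)\rfloor$.
\end{proof}

\section{Transposition to the bold rule}\label{dual}

The bold rule \cite{denoeux} applies to mass functions with $m(\emptyset)>0$. Their implicability function $b(C)=\sum_{F\subseteq C}m(F)$ factors uniquely as $b(C)=\prod_{A\not\subseteq C}v(A)$, and the rule takes the minimum of the disjunctive weights $v$. The \textit{dual focal points} of \cite{cdc} are the unions of focal sets.

\begin{corollary}[\textit{Necessity of dual focal points}]
Let $\F=\{\emptyset,F_1,\dots,F_s\}$, let $N$ be its number of dual focal points, and let $T$ be the cost of computing the plausibility of one state after bold fusion. Then Property \ref{upper}, Theorems \ref{dichotomy}, \ref{tight} and \ref{two}, and Corollaries \ref{tightcor} and \ref{twocor} hold under the same hypotheses.
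\end{corollary}
\begin{proof}
Put $\overline m(A)=m(\Omega\setminus A)$. Then $b(C)=\overline q(\Omega\setminus C)$, and so $v(A)=\overline w(\Omega\setminus A)$. Complementation thus turns the bold rule into the cautious rule, and dual focal points into focal points. Finally, $\pl(\omega)=1-b(\Omega\setminus\{\omega\})=1-\overline q(\{\omega\})$, so the two tasks differ by one subtraction.
\end{proof}

\section{Conclusion and perspectives}\label{conclusion}

Focal points were introduced in \cite{cdc} as a way to compute a decomposition. We have shown that their number also measures the difficulty of the fusion itself, even when only one plausibility is requested. Under (H1), no geometric or algebraic structure in the focal sets makes the cautious fusion of many sources polynomial, unless it already makes the focal points polynomially few. Under (H2), the linear dependence on their number is optimal for every family, up to $N^\varepsilon$ and a polynomial in $s$. Anyone who designs focal sets for exact fusion should therefore control $N$, and not only $s$.

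Two questions remain. First, our reductions use masses and outputs with polylogarithmically many digits in $N$, so they do not exclude fast algorithms at a fixed precision. It would be useful to know which parameter of the family governs that regime. Second, our bound for two sources is weaker than for many. It is superpolynomial in $s$ as soon as $\log N\ge(\log s)^{1+\delta}$ for a fixed $\delta>0$, but we have not proved the exact dichotomy in that case.

\begin{thebibliography}{99}
\small
\bibitem{shafer} G. Shafer, \textit{A Mathematical Theory of Evidence}, Princeton University Press, 1976.
\bibitem{denoeux} T. Den\oe ux, Conjunctive and disjunctive combination of belief functions induced by nondistinct bodies of evidence, \textit{Artificial Intelligence} 172 (2008) 234--264.
\bibitem{smets} P. Smets, The canonical decomposition of a weighted belief, IJCAI 1995.
\bibitem{kennes} R. Kennes, Computational aspects of the M\"obius transformation of graphs, \textit{IEEE Trans. Systems, Man, and Cybernetics} 22 (1992) 201--223.
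\bibitem{cdc} M. Chaveroche, F. Davoine, V. Cherfaoui, Efficient exact computation of the conjunctive and disjunctive decompositions of D-S Theory for information fusion: Translation and extension, arXiv preprint, July 2021.
\bibitem{emt} M. Chaveroche, F. Davoine, V. Cherfaoui, Efficient M\"obius transformations and their applications to D-S theory, Scalable Uncertainty Management, 2019.
\bibitem{journal} M. Chaveroche, F. Davoine, V. Cherfaoui, Focal points and their implications for M\"obius transforms and Dempster-Shafer theory, \textit{Information Sciences} 555 (2021) 215--235.
\bibitem{zeta} A. Bj\"orklund, T. Husfeldt, P. Kaski, M. Koivisto, J. Nederlof, P. Parviainen, Fast zeta transforms for lattices with few irreducibles, \textit{ACM Trans. Algorithms} 12 (2016).
\bibitem{orponen} P. Orponen, Dempster's rule of combination is \#P-complete, \textit{Artificial Intelligence} 44 (1990) 245--253.
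\bibitem{grohe} M. Grohe, The complexity of homomorphism and constraint satisfaction problems seen from the other side, \textit{J. ACM} 54 (2007).
\bibitem{marx} D. Marx, Can you beat treewidth?, \textit{Theory of Computing} 6 (2010) 85--112.
\bibitem{csh} V. Chandrasekaran, N. Srebro, P. Harsha, Complexity of inference in graphical models, UAI 2008, arXiv:1206.3240.
\bibitem{pss} C. Papadimitriou, M. Schapira, Y. Singer, On the hardness of being truthful, FOCS 2008.
\bibitem{tv} A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, N. V. Vinodchandran, On approximating total variation distance, IJCAI 2023.
\bibitem{sh} R. E. Stearns, H. B. Hunt III, Power indices and easier hard problems, \textit{Mathematical Systems Theory} 23 (1990) 209--225.
\bibitem{mit} MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch, ETH is dead, long live SH, arXiv:2611.02650.
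\bibitem{after} M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi, After ETH: Foundations of subexponential parameterized algorithms, arXiv:2612.03668.
\bibitem{molter} H. Molter, Running-time lower bounds under FPT $\neq$ W[1], arXiv:2611.26080.
\bibitem{mvv} K. Mulmuley, U. Vazirani, V. Vazirani, Matching is as easy as matrix inversion, \textit{Combinatorica} 7 (1987) 105--113.
\bibitem{tashma} N. Ta-Shma, A simple proof of the isolation lemma, ECCC report TR15-080, 2015.
\bibitem{lex} B. Felszeghy, B. R\'ath, L. R\'onyai, The lex game and some applications, \textit{J. Symbolic Computation} 41 (2006) 663--681.
\bibitem{schuler} R. Schuler, An algorithm for the satisfiability problem of formulas in conjunctive normal form, \textit{J. Algorithms} 54 (2005) 40--44.
\end{thebibliography}

\end{document}
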